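# Belief Propagation vs. Linear-time, Sublinear-space Ranking on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Introduction

Suppose that $n$ scores are to be recovered from pairwise differences on a random graph $G(n,q)$, and that only a fraction $p$ of the differences are genuine. Angular Embedding (AE) finds a correlated estimate once $p>1/\sqrt{nq}$ [15]. Xiong, Cheng and Yao [16] show that L1-norm ranking is exact at the same rate up to a logarithm, and they compare this rate with an information bound for scores taking $N$ values. That bound decreases with $N$, and for large $N$ exhaustive search does work below the AE threshold [13]. So the threshold can be optimal only in a computational sense. Statistical physics predicts more generally that no efficient method improves on belief propagation (BP) [9].

The evidence for this prediction concerns restricted methods, such as first-order iterations [4] and low-degree polynomials [8, 10, 12]. Memory lower bounds for related planted problems assume that the data are read as a stream [6, 7]. For algorithms with random access, lower bounds are known for problems such as element distinctness [1, 2, 3]. Their proofs fix most of the input, which here would already reveal the scores.

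This report proves the prediction for **all algorithms that use linear time and sublinear space**, with no complexity assumption. The scores take finitely many values, the mean degree $nq$ is a large constant, and the input is an unsorted list of comparisons. An algorithm may read the list adaptively and repeatedly, and may compute without limit between reads. We show that it cannot beat BP with vanishing side information, up to an error that tends to zero as the degree grows.

For scores on a line, this determines the optimal error of such algorithms at all but countably many signal strengths. For cyclic scores it places their threshold at the AE value $p=1/\sqrt{nq}$, while exhaustive search works below that value when $N\ge11$. We know of no earlier sharp threshold of this kind for algorithms with random access.

## BP vs. linear-time ranking

**Outlier Model on Random Graphs.** The scores $\theta_1,\dots,\theta_n$ are independent, with a law $\pi>0$ on a set $\Theta$ of size $N\ge2$. Fix $\lambda>0$ and put
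$$d=nq,\qquad p=\sqrt{\lambda/d}.$$
The input $X$ is a list of $m=(d/2+o(1))n$ *entries* $(i,j,x)$, independent given $\theta$. The pair $(i,j)$ is uniform on $[n]^2$. The comparison $x$ lies in a finite set and has law
$$\nu(x)\bigl(1+p\,\kappa_x(\theta_i,\theta_j)\bigr). \tag{1}$$
Here $\nu>0$ is the outlier law, and the $N\times N$ matrices $\kappa_x$ satisfy $\sum_x\nu(x)\kappa_x=0$. Seen from $j$, the comparison is $-x$. We assume $\nu(-x)=\nu(x)$ and $\kappa_{-x}=\kappa_x^T$.

The two main cases are the following.

* *Cyclic scores.* $\Theta=\mathbb Z_N$. With probability $p$ we see $x=\theta_i-\theta_j$, and otherwise $x$ is uniform on $\mathbb Z_N$.
* *Scores on a line.* $\pi$ is uniform on $\{1,\dots,N\}$. With probability $p$ we see $x=\theta_i-\theta_j$, and otherwise $x$ is uniform on $\{-L,\dots,L\}$, where $L\ge N$.

The list has no loops or repeated pairs with probability bounded away from zero. Hence our results also hold for the edges of $G(n,q)$, listed in random order and with random orientations.

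**Algorithms.** An algorithm has $S$ bits of memory, a clock and free access to random bits. In one *probe* it chooses a position in the list, reads that entry and updates its memory. Both the choice and the update may be arbitrary functions.

The final state determines estimates $\hat\theta_i$ in a finite set $\mathcal A$. For a fixed $\ell:\Theta\times\mathcal A\to[0,1]$, the *loss* is $n^{-1}\sum_i\ell(\theta_i,\hat\theta_i)$. The input has $\Theta(n\log n)$ bits, so sublinear space means $S=o(n\log n)$.

**The BP Benchmark.** Let $D=\mathrm{diag}(\pi)$, and let $e_b$ be the coordinate vectors of $\mathbb R^\Theta$. For a matrix $Q\succeq0$ put
$$\Sigma(Q)=\lambda\sum_x\nu(x)\,\kappa_xQ\kappa_x^T .$$
*Channel $Q$* observes $y\sim\mathcal N(\Sigma(Q)e_\theta,\Sigma(Q))$, where $\theta\sim\pi$. Its posterior is
$$\varphi^Q_b(y)\propto\pi_b\exp\bigl(y_b-\Sigma(Q)_{bb}/2\bigr).$$
Let $R(Q)$ be its Bayes risk for $\ell$, and let $\Psi(Q)=\mathbb E\,\varphi^Q(\varphi^Q)^T$.

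Both $R$ and $\Psi$ are continuous, and $\pi\pi^T\preceq\Psi(Q)\preceq D$. Increasing $Q$ amounts to adding an independent observation, so $\Psi$ is increasing in the semidefinite order.

For $0\le\eta<1$, iterate the map
$$Q\mapsto(1-\eta)\Psi(Q)+\eta D$$
from $\pi\pi^T$. The iterates increase to a fixed point $Q_\eta$. This is the usual state evolution [9] when a fraction $\eta$ of the scores is known. Put $Q_+=\lim_{\eta\downarrow0}Q_\eta$.

## A Theory of Recovery in Linear Time

Throughout, $\pi,\nu,\kappa,\lambda$ and $\ell$ are fixed. "With high probability" refers to $n\to\infty$ with $d$ fixed.

**Theorem 1 [Upper Bound]** For every $\delta>0$ there are $K$ and $d_0$ such that, for $d\ge d_0$, BP with $Km$ probes and $O_d(n)$ bits has loss at most $R(Q_0)+\delta$ with high probability.

**Remark 1.** Theorem 1 is standard and is included for comparison. The new result is the converse.

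**Theorem 2 [Lower Bound]** For every $\delta>0$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Every algorithm with at most $c\sqrt d\,m$ probes and $o(n\log n)$ bits of memory has
$$\text{loss}\ \ge\ R(Q_+)-\delta$$
with high probability.

**Corollary 1 [Scores on a Line]** For scores on a line, $Q_+=Q_0$ for all but countably many $\lambda$. For these $\lambda$ the two bounds match.

For cyclic scores, the *agreement* of $\hat\theta$ is $\max_{s\in\mathbb Z_N}n^{-1}\#\{i:\hat\theta_i=\theta_i+s\}$. Random guessing gives $1/N$.

**Corollary 2 [The AE Threshold]** Consider cyclic scores, and let $\zeta$ be the distance from $\pi$ to the uniform law. Each statement below holds with high probability, once $d$ is large in terms of the other parameters.

1. Let $\lambda<1$ and $\delta>0$, and let $\zeta\ge0$ be small enough. Every algorithm as in Theorem 2 has agreement at most $1/N+\delta$.
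2. Let $\lambda>1$. There is $a>0$ such that, for every small enough $\zeta>0$, BP as in Theorem 1 has agreement at least $1/N+a$.
3. Let $\lambda>4\ln N/(N-1)$. There is $a>0$ such that, for every $\pi$, exhaustive search has agreement at least $1/N+a$.

**Remark 2.** For $N\ge11$ the ranges in parts 1 and 3 overlap. In the overlap both resource limits are needed. Exhaustive search can be run with $O(n)$ bits and many probes, or with $m$ probes and $O(n\log n)$ bits. Part 3 is the sparse analogue of a computation in [13].

**Remark 3 (AE)** The small bias in part 2 gives BP a starting direction. Power iteration for AE finds one from a random start, using order $\log n$ passes, which is outside our time budget. We make no claim for general polynomial time, continuous scores or presorted adjacency lists.

## Proofs

**Random Graph Facts.** We use three standard facts. The last two hold with high probability.

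* **(G1)** The empirical law of neighborhoods, with their scores and comparisons, converges in probability to that of the Poisson($d$) tree. Also $n^{-1}\sum_u4^{\deg u}$ converges in $L^1$ to a constant.
* **(G2)** For some $\varepsilon_d>0$, every set of $k\le\varepsilon_dn$ vertices spans at most $1.1k$ entries.
* **(G3)** Every $\beta\in[0,2]^n$, with mean $\bar\beta$, satisfies $\sum_i\bigl|\sum_{l\sim i}\beta_l-d\bar\beta\bigr|\le Cn\sqrt d$.

For (G2), sum the bound $(en/k)^k(Cdk/n)^{\lfloor1.1k\rfloor+1}$ over $k$. For (G3), apply Hoeffding's inequality to each of the $4^n$ choices of signs and of an extreme point $\beta$.

**Proof of Theorem 1.** Run $t$ rounds of BP from the prior. On a tree this computes the posterior given the depth-$t$ neighborhood. A child with posterior $\mu$ multiplies the weight of score $b$ by $1+p(\kappa_x\mu)_b$.

If $\mathbb E\mu\mu^T=Q$, then also $\mathbb E\mu e_\theta^T=Q$, where $\theta$ is the child's score. By the central limit theorem, the parent's posterior converges in law to $\varphi^Q(y)$ as $d\to\infty$. So the risk tends to $R(\Psi^{t-1}(\pi\pi^T))$, which is within $\delta/2$ of $R(Q_0)$ for large $t$.

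A round takes two scans of the list. Storing numbers with a fixed width, depending on $d,t,\delta$, changes the risk arbitrarily little. Now apply (G1). ∎

**Plan for Theorem 2.** We cut the computation into short blocks, as in [1, 2, 3]. We then prove, one block at a time, that the evidence about a typical score contains Gaussian noise which the blocks reading that vertex cannot remove. Such noise forces the loss in Theorem 2.

Suppose the theorem fails for some $\delta$. Then it fails along a sequence $d\to\infty$, for algorithms with $Km$ probes, where $1\le K=o(\sqrt d)$. Fixing their random bits, we may take these algorithms to be deterministic.

Blocks will have length $\varepsilon m$. We let $n\to\infty$, then $\varepsilon\to0$, then $d\to\infty$, passing to subsequences as needed. The symbols $o_n(1)$, $o_\varepsilon(1)$ and $o(1)$ denote errors that vanish after one, two and three of these limits. Integer parts are omitted, and $\|\cdot\|$ denotes total variation when applied to laws.

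Fix $\eta>0$ with $R(Q_\eta)\ge R(Q_+)-\delta/3$, and put $\Gamma=\Sigma(D-Q_\eta)$. For a law $\mu$ on $\mathbb R^\Theta$ define
$$\Delta(\mu)=\inf_\rho d_{BL}\bigl(\mu,\rho*\mathcal N(0,\Gamma)\bigr).$$
Here $\rho$ ranges over probability laws, and $d_{BL}$ tests against 1-Lipschitz functions with values in $[0,1]$. The function $\Delta$ is convex, translation invariant, 1-Lipschitz for $d_{BL}$ and at most 1. Write $\Delta(w\mid\alpha)$ for its value at the conditional law of $w$ given $\alpha$. By convexity, conditioning on less cannot increase $\mathbb E\Delta$.

For a directed entry $e=(l\to u)$, define
$$w_e=p\sum\kappa_xe_{\theta_z},$$
where the sum runs over the other entries $(u,z,x)$ at $u$. In a rooted tree we write $w_u$.

Let $\mathcal L$ be the law of $(\theta,y)$ in channel $D$, and let $\varphi=\varphi^D$. On the Poisson tree, the following hold in probability as $d\to\infty$.

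* **(T1)** The empirical law of $(x_z,\theta_z,w_z)$ over the children $z$ of a vertex tends to $\nu\otimes\mathcal L$.
* **(T2)** The law of $\theta_u$, given all comparisons and all other scores, is $\varphi(w_u)+o(1)$.

The first follows from the central limit theorem and the law of large numbers. For the second, expand $\sum_z\log(1+p\kappa_{x_z}(b,\theta_z))$ to second order.

**Two General Lemmas.**

**Lemma 1.** There is $\gamma\in(0,1)$ with the following property. Suppose that a random triple $(\alpha,\theta,w)$ satisfies
$$d_{BL}(\mathrm{law}(\theta,w),\mathcal L)\le\gamma,\qquad \mathbb E\|\mathrm{law}(\theta\mid\alpha,w)-\varphi(w)\|\le\gamma,\qquad \mathbb E\Delta(w\mid\alpha,\theta)\le\gamma .$$
Then every estimate based on $\alpha$ has risk at least $R(Q_\eta)-\delta/3$, and
$$\mathbb E\,\mathrm{Cov}(e_\theta\mid\alpha)\succeq D-Q_\eta. \tag{2}$$

*Proof.* We prove the risk bound for any loss with finitely many actions and any positive tolerance. Replacing $\alpha$ by the action preserves the three hypotheses.

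Suppose there are counterexamples with $\gamma\to0$. Take weak limits $\mu_{\alpha,b}$ of the measures $\mathbb P(\alpha,\theta=b,w\in\cdot)$, and put $\mu_\alpha=\sum_b\mu_{\alpha,b}$. Then $\mu_{\alpha,b}=\varphi_b\mu_\alpha$. Each $\mu_{\alpha,b}$ has $\mathcal N(0,\Gamma)$ as a convolution factor, because tightness of the convolutions gives tightness of the other factors.

Divide $\mu_\alpha$ by $\sum_b\pi_be^{w_b-\Sigma(D)_{bb}/2}$ and call the result $\tilde\mu_\alpha$. Then
$$\mu_{\alpha,b}=\pi_be^{w_b-\Sigma(D)_{bb}/2}\tilde\mu_\alpha,\qquad\sum_\alpha\tilde\mu_\alpha=\mathcal N(0,\Sigma(D)).$$
An exponential tilt of a Gaussian is a multiple of a translate of it. Hence $\tilde\mu_\alpha=\rho_\alpha*\mathcal N(0,\Gamma)$ for a positive measure $\rho_\alpha$. Fourier transforms give $\sum_\alpha\rho_\alpha=\mathcal N(0,\Sigma(Q_\eta))$. Integrating out the Gaussian factor gives
$$\mathbb P(\alpha,\theta=b)=\pi_b\int e^{y_b-\Sigma(Q_\eta)_{bb}/2}\rho_\alpha(dy).$$
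This is the joint law produced by a randomized decision rule in channel $Q_\eta$. Its risk is at least the Bayes risk, a contradiction.

For (2), apply this to squared loss for $v^Te_\theta$, with rounded estimates and $v$ in a fine net of unit vectors orthogonal to $\mathbf 1$. On $\mathbf 1^\perp$ we get the lower bound $D-\Psi(Q_\eta)$, up to any prescribed error. That matrix is positive definite on $\mathbf 1^\perp$, since posteriors have full support. Moreover $D-Q_\eta=(1-\eta)(D-\Psi(Q_\eta))$. Both sides of (2) annihilate $\mathbf 1$, so (2) follows. ∎

Put $\gamma_1=\frac\gamma2\min_x\nu(x)$ and $\gamma_0=\gamma_1^2/10$.

**Lemma 2.** Let $\sigma:M\to U$ be a random bijection between sets of size $k$, and let $\tau\in\Theta^U$ be random, with any joint law. For every integer $r\ge1$,
$$H(\tau\circ\sigma\mid\tau)\ \ge\ H(\tau\mid\sigma)-\frac{\log k!-H(\sigma)+N^r\log(k+1)}r .$$

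*Proof.* Given $\sigma$, draw $r$ independent copies of $\tau$. They form a map $\vec\tau:U\to\Theta^r$, with fiber sizes $k_a$. Specifying these sizes first gives
$$H(\vec\tau)\le N^r\log(k+1)+\mathbb E\log\frac{k!}{\prod_ak_a!}.$$
Given $\vec\tau$ and $\vec\tau\circ\sigma$, only $\prod_ak_a!$ bijections remain. Therefore
$$H(\sigma\mid\vec\tau)\le rH(\tau\circ\sigma\mid\tau)+\mathbb E\log\prod_ak_a!.$$
The two left sides add up to $H(\sigma)+rH(\tau\mid\sigma)$. ∎

**Blocks and the Induction Hypothesis.** Split the list into $1/\varepsilon$ intervals, which we call *initial blocks*. Split the computation into $K/\varepsilon$ periods of $\varepsilon m$ probes. The positions read in one period form a further *block*.

At time $t$, the blocks are the initial ones and those of the first $t$ periods. The *trace* $\Pi_t$ lists these sets of positions and the memory states at the ends of these periods. It has $O((S+m)K/\varepsilon)=o(n\log n)$ bits. For a given value of the trace, the event that it occurs is an intersection of conditions, each involving the entries of one block only. For a set $A$ of blocks, $X_A$ denotes their entries.

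A block *touches* a vertex if it contains an entry at that vertex. Each block ranks all vertices by the number of its entries at them, breaking ties by index. For $e=(l\to u)$, let $F_t(e)$ be the set of entries $f\ne e$ at $u$ such that every block containing $f$ ranks $u$ highest among the neighbors of $l$.

The *view* $\mathcal V_t(e)$ consists of $e$, $u$, $F_t(e)$, $\Pi_t$, and the blocks touching $u$ with all their entries.

We allow auxiliary randomness $\omega$, independent of $(\theta,X)$ under the original law $\mathbb P$. A *conditioned law* is $\mathbb P(\cdot\mid\mathcal E)$, where $\mathcal E$ depends on $(\theta,X,\omega)$ and has probability bounded below as $n\to\infty$. *Advice* is any string $Z(\theta,X,\omega)$ of $o(n)$ bits. Facts (G1)–(G3) remain true under conditioned laws.

The induction hypothesis is as follows.

**(H$_t$)** For every conditioned law and all advice, along any subsequence of $n$, a uniform directed entry $e=(l\to u)$ satisfies
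$$\limsup_n\ \mathbb E\,\Delta\bigl(w_e\mid\theta_u,\mathcal V_t(e),Z,\omega\bigr)\le\gamma_0 .$$

From now on, expectations and entropies refer to the conditioned law under discussion.

**Separating the Blocks.** Call a path $i\to l\to u$ *conflicting* if some block meeting $F_t(l\to u)$ touches $i$, or touches the last vertex of a self-avoiding path $u,l,i,l',u'$.

**Lemma 3.** For small $\varepsilon$, the following hold with high probability.

1. On average over $e=(l\to u)$, only $O(K)$ entries at $u$ lie outside $F_t(e)$.
2. There are $O(Km)$ conflicting paths. They form a fraction $O(K/d)$ of all paths of length two.

*Proof.* Let $W$ be a set of at most $2\varepsilon m$ vertices. We claim that the paths of length at most four between distinct vertices of $W$ use at most $7|W|$ entries.

Add these paths one at a time. Each adds at most $3/4$ as many new vertices outside $W$ as new entries. Suppose the number $k$ of entries has just exceeded $7|W|$. Then there are at most $8|W|+4$ vertices, so (G2) gives $k\le1.1(|W|+3k/4)$. This contradicts $k>7|W|$.

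Loops and repeated pairs contribute $o(n)$ to the counts below, and we ignore them. Fix a block $B$, and let $W_k$ be the set of vertices with at least $k$ entries of $B$. Let $n_B(u)$ count the neighbors $l$ of $u$ that have a neighbor ranked above $u$. If $u\in W_k$, that higher neighbor is also in $W_k$. The claim gives $\sum_{u\in W_k}n_B(u)\le14|W_k|$. Summing over $k$,
$$\sum_u\deg_B(u)\,n_B(u)\le28|B|.$$
The total size of the blocks is at most $(K+1)m$, which proves part 1.

If $B$ makes $i\to l\to u$ conflicting, then the entry $i\to l$ lies on one of the short paths for $W_1$. Also $u$ is determined by $l$ and $B$. So $B$ causes at most $28|B|$ conflicts, which proves part 2. ∎

The *ball* of a directed entry $j\to i$ consists of $i$, its children $l$, their children $u$, and the children of the vertices $u$, called *leaves*. The vertices $i,l,u$ are *inner*. The *boundary* consists of $j$ and the leaves. The *Gibbs law* of the inner scores, given the boundary scores, has vertex weights $\pi$ and edge weights $1+p\kappa_x$.

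**Lemma 4.** Take a uniform directed entry. Given this entry, $X$, $\omega$, any advice and the boundary scores, the inner scores have the Gibbs law, up to expected total variation $o_n(1)$.

*Proof.* Sample $s$ directed entries, where $s=o(n)$ is much larger than the advice length. Discard those within distance 10 of another, an expected fraction $o_n(1)$.

Under $\mathbb P$, given $X$ and all scores outside the remaining interiors, these interiors are independent and Gibbs. Conditioning on $\mathcal E$ and the advice costs expected relative entropy $o(s)$. Relative entropy with respect to a product law is superadditive, so the cost per ball is $o_n(1)$. Pinsker's inequality and convexity finish the proof. ∎

**Decoupling.** Fix $t$. A *star* is a vertex $u$ with a nonempty set $F$ of at most $2d$ entries at $u$, whose far endpoints are distinct and different from $u$. Its *type* $A$ is the set of blocks at time $t$ that meet $F$. Write $b=\theta_u$, and let $Y$ list the scores of the far endpoints in the order of the list $X$.

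An *index* $\iota$ consists of a vertex $u$, a subset of $[2d]$ and a tag in $[2d]^3$. For a given $A$, the subset selects among the first $2d$ entries of $X_A$ at $u$. The index is *valid* if this gives a star of type $A$. Otherwise $b$ and $Y$ are set to a dummy value. Validity is determined by $(\Pi_t,X_A)$. The tag will be used to name a path leading away from $u$.

The *near neighborhood* of a star consists of the positions and comparisons of $F$, and the entries reachable from $u$ in six steps without crossing $F$. A variable $\xi$ is *blind* if, outside an event of probability $o_n(1)$, it is a function of the following:

* $\iota$, $\omega$, the advice, $\theta$ and $\Pi_{t+1}$;
* the entries of the time-$t$ blocks outside $A$;
* the near neighborhood.

Thus a blind variable may use the outcome of the next period. The next lemma says that it adds almost nothing to what the blocks in $A$ already know about $Y$. The revealing of $o(n)$ scores in its proof is the pinning method of [11, 14]; see also [5].

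**Lemma 5.** Fix a conditioned law and a bound $o(n)$ on the advice length. After enlarging $\omega$, one can assign to each type $A$ a string $Z_A$ of $o(n)$ bits, and to each star a *color* $c$. The color records the type, the comparisons and a probability kernel $c(Y\mid b)$. They have the following properties.

1. $Z_A$ is a function of $(\omega,\Pi_t,X_A,\theta)$. The colors of stars of type $A$ are functions of $(\omega,\Pi_t,X_A,Z_A)$.
2. For a uniform index and any blind $\xi$,
$$\sum_A\mathbb E\Bigl[\mathbf 1_{\rm valid}\,\bigl\|\mathrm{law}(Y\mid b,c,\xi)-c(\cdot\mid b)\bigr\|\Bigr]=o_\varepsilon(1).$$

*Proof.* The number of types is bounded as $n\to\infty$. Fix one type $A$. Choose $s=o(n)$ so that the advice length and $(S+m)/\log n$ are both $o(s)$.

*Step 1: colors.* Sample independent indices $\iota_1,\iota_2,\dots$ and put
$$a_k=H\bigl(Y_{k+1}\mid b_{k+1},\iota_{k+1},(\iota_j,b_j,Y_j)_{j\le k},\omega,\Pi_t,X_A\bigr).$$
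This sequence is nonincreasing and lies in $[0,2d\log N]$. So there is $k\le\sqrt{ns}$ with $a_k-a_{k+s}=o_n(1)$. Add $\iota_1,\dots,\iota_k$ to $\omega$, and let $Z_A=(b_j,Y_j)_{j\le k}$.

The kernel of a star is the conditional law of $Y$ appearing in $a_k$, as a function of $b$, rounded to a finite grid. Invalid indices receive a dummy color. Part 1 is then clear.

Let $v_A$ be the probability of validity. With a fine enough grid,
$$H(Y\mid b,c)\le a_k+\varepsilon v_A,\qquad\|\mathrm{law}(Y\mid b,c)-c(\cdot\mid b)\|\le\varepsilon. \tag{3}$$

*Step 2: permuting endpoints.* Consider the next $s$ indices. Flag one of their stars if period $t+1$ reads one of its entries. Also flag it if it shares a vertex with the center or star of another of the $k+s$ indices; this has probability $o_n(1)$. Let $f_A$ be the probability that an index is valid and flagged. Call the unflagged stars among these $s$ *free*.

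Erase the far endpoints of the free stars. Let $X^\circ$ be the remaining list, together with the set $U$ of erased vertices. Then $X$ is specified by $X^\circ$ and a bijection $\sigma$ from the erased slots to $U$. Put $\tau=\theta|_U$ and $Y^\circ=\tau\circ\sigma$.

Hold the value of $\Pi_t$ fixed as a parameter and change $\sigma$. Period $t+1$ reads no altered entry, so its run is unchanged. No vertex of $U$ is a sampled center or belongs to a sampled star that is not free. Hence the selected positions, the flags and $Z_A$ are unchanged too. For each parameter value, the lists therefore split into classes with a common $X^\circ$, each containing all $|U|!$ bijections.

Let $\mathcal G$ consist of $\omega$, $\Pi_t$, $Z_A$, $U$, the part of $X^\circ$ in $X_A$, and the indices, flags, center scores and colors of the $s$ samples.

Under $\mathbb P$, given $(\theta,X^\circ,\mathcal G)$, the weight of $\sigma$ has three factors. One is the product of the weights (1) of the free entries. Another is the indicator that the blocks in $A$ reproduce their part of the trace. The last is the indicator that the colors are the recorded ones. No other block contains a free entry. All three factors depend only on $(\sigma,\tau,\mathcal G)$.

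So $\sigma$ is independent of $(\theta,X^\circ)$ given $(\tau,\mathcal G)$ under $\mathbb P$. Under the conditioned law, with advice $Z$, it follows that
$$I(\sigma;\theta,X^\circ,Z\mid\tau,\mathcal G)\le\log\frac1{\mathbb P(\mathcal E)}+H(Z)=o(s). \tag{4}$$

*Step 3: $\sigma$ has nearly full entropy.* Under $\mathbb P$, given $\theta$ and a class, each bijection has probability at most $2^{|U|}/|U|!$, because $p$ is small.

Let $g$ be the probability of $\mathcal E$ and the observed trace, given $\theta$, $\omega$, the indices and the class. Conditioning on these two events divides probabilities by $g$. Summing over classes for each trace value gives
$$\mathbb E[1/g]\le\#\{\text{traces}\}/\mathbb P(\mathcal E).$$
The colors have entropy $O(s)$. By Jensen's inequality and the choice of $s$,
$$\mathbb E\log|U|!-H(\sigma\mid\mathcal G)=o(s\log n).$$

Apply Lemma 2 given $\mathcal G$, with $r=\log s/(2\log N)$, which is of order $\log n$. Together with (4), it gives
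$$H(Y^\circ\mid\theta,X^\circ,Z,\mathcal G)\ge H(Y^\circ\mid\sigma,\mathcal G)-o(s). \tag{5}$$

*Step 4: passing to one star.* Condition on $\omega,\Pi_t,X_A,Z_A$, the $s$ indices and their center scores. The $s$ vectors $Y_j$ then have joint entropy at least $sa_{k+s}$.

Revealing the flags costs at most $sv_Ah(f_A/v_A)$, where $h$ is binary entropy. Discarding the flagged vectors costs at most $2dsf_A\log N$. What has now been revealed determines $(\sigma,\mathcal G)$. This bounds the right side of (5) from below.

For the left side, note that $\Pi_{t+1}$ and the blocks outside $A$ are determined by $(\Pi_t,X^\circ)$. The near neighborhood of a free star can be read from $X^\circ$, unless it meets another sampled star or a far endpoint of its own. By (G1) this has probability $o_n(1)$. By subadditivity, the left side of (5) is therefore at most $sH(Y\mid b,c,\xi)+o(s)$.

Combining these bounds with (3),
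$$I(Y;\xi\mid b,c)\le\varepsilon v_A+v_Ah(f_A/v_A)+2df_A\log N+o_n(1). \tag{6}$$

A vertex $u$ carries at most $2^{\deg u}$ stars of all types together, and period $t+1$ touches at most $2\varepsilon m$ vertices. By (G1) and Cauchy–Schwarz,
$$\sum_Av_A\le C_d,\qquad\sum_Af_A\le C_d\sqrt\varepsilon+o_n(1).$$
Since $h$ is concave, the sum of (6) over $A$ is $o_\varepsilon(1)$. Pinsker's inequality, Cauchy–Schwarz and (3) now give part 2. ∎

**Base Case.** We prove (H$_0$) for large $d$ and small $\varepsilon$. Enlarge the view by revealing the endpoints of all entries. These are independent of $\theta$ under $\mathbb P$, and they determine $F_0$.

Let $T$ be the set of initial blocks touching $u$. With probability $1-o(1)$, we have $2\le\deg u\le2d$, and the component of $u$ in $X_T$ consists only of the entries at $u$.

For each fixed $T$, such components are independent under $\mathbb P$ given the graph and $X_T$. Given the center score $b$, the far scores are independent, with laws proportional to $\pi(\cdot)(1+p\kappa_x(b,\cdot))$. Conditioning and advice cost relative entropy $o(n)$ for each of the finitely many $T$. As in Lemma 4, they change these laws by $o_n(1)$ on average.

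So $w_e$ is, up to a vanishing error, a sum of independent terms of size $O(p)$, with covariance $\Sigma(D-\pi\pi^T)+o(1)$. Since $\Sigma(D-\pi\pi^T)\succeq\Gamma$, the central limit theorem gives $\mathbb E\Delta=o(1)$.

**Induction Step.** Suppose that, for arbitrarily large $d$ and all small $\varepsilon$, there is a $t$ for which (H$_t$) holds and (H$_{t+1}$) fails. Take a conditioned law and advice $Z$ witnessing the failure, and take the colors from Lemma 5. We show that the expectation in (H$_{t+1}$) is $o(1)$, which is a contradiction.

*Step 1: most colors contain the Gaussian noise.* For $e=(l\to u)$, let $c$ be the color of the star $(u,F_t(e))$. Let $\beta_e$ be the value of $\Delta$ at the law of
$$p\sum_{f\in F_t(e)}\kappa_{x_f}e_{Y_f},\qquad Y\sim c(\cdot\mid\theta_u).$$
Put $\beta_e=1$ if $\deg u>2d$ or this is not a star. These exceptions form a fraction $o(1)$ of the directed entries.

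Let $\mathcal B$ be the event that the average of $\beta_e$ exceeds $2\gamma_0$. We claim that $\mathcal B$ has probability $o(1)$. If not, condition also on $\mathcal B$, and apply (H$_t$) with the strings $Z_A$ as advice. The view, this advice and $\omega$ determine $c$, so
$$\mathbb E\bigl[\Delta(w_e\mid\theta_u,c,\mathcal B)\bigm|\mathcal B\bigr]\le\gamma_0+o(1).$$

By Lemma 3, restricting the sum $w_e$ to $F_t(e)$ changes the left side by $O(pK)=o(1)$. Now apply Lemma 5. Let $\xi$ record the bit $\mathbf 1_{\mathcal B}$, and whether the star equals $(u,F_t(e))$ for the entry $e$ named by the tag. The lemma shows that the conditional law of $Y$ is still $c$, up to $o(1)$. Thus $\mathbb E[\beta_e\mid\mathcal B]\le\gamma_0+o(1)$, contradicting the definition of $\mathcal B$.

Apply (G3) to the averages of $\beta_e$ over the entries leaving each vertex. For the ball of a uniform directed entry $j\to i$, we obtain
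$$\operatorname*{avg}_l\operatorname*{avg}_u\beta_{l\to u}\le3\gamma_0\quad\text{with probability }1-o(1). \tag{7}$$

*Step 2: hiding the leaves.* Call the ball *regular* if it is a tree, its inner vertices have degrees in $d\pm d^{2/3}$, and period $t+1$ reads none of its entries. This has probability $1-o(1)$.

In a regular ball, call the star $(u,F_t(l\to u))$ *hidden* if $i\to l\to u$ is not conflicting. Write $Y_u$ for its far scores and $c_u$ for its color.

The types of distinct hidden stars are disjoint. For siblings, this holds because a block has only one highest-ranked neighbor of $l$. For cousins, it holds because there is no conflict. For the same reason, no block in these types touches $i$.

Let $\mathcal H$ record the following:

* $\mathcal V_{t+1}(j\to i)$, $Z$ and $\omega$;
* whether the ball is regular, its shape and its comparisons;
* which entries belong to hidden stars, and the colors $c_u$;
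* all boundary scores other than the $Y_u$.

Fix one hidden star, and let the tag name the path $u,l,i,j$. Apart from its own color, $\mathcal H$ is blind for this star, by disjointness and part 1 of Lemma 5. So are all scores in the ball outside $Y_u$. So is the event that an index arises from a hidden star in this way.

Each pair of a ball and a hidden star corresponds to exactly one type and index, and there are $C_dn$ indices. Hence Lemmas 4 and 5 give the following on regular balls, up to expected total variation $o_\varepsilon(1)$. In Lemma 4 we include the strings $Z_A$ in the advice.

* **(a)** Given $\mathcal H$ and all the $Y_u$, the inner scores have the Gibbs law.
* **(b)** Given $\mathcal H$ and all other scores in the ball, $Y_u$ has law $c_u(\cdot\mid\theta_u)$.

*Step 3: a Markov field.* For fixed $d$, regular balls have finitely many shapes. Let $\Lambda$ be the conditional law of their scores given $\mathcal H$. Take a joint limit in distribution of the labeled ball, its hidden set, the kernels $c_u$ and $\Lambda$, as $n\to\infty$ and then $\varepsilon\to0$.

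In the limit, let $\mathcal H$ be generated by the visible part of the ball, the kernels and $\Lambda$. Then $\Lambda$ is still the conditional law of the scores, and (a) and (b) hold exactly. Facts (T1) and (T2) remain available by (G1).

Write $\theta_I$ for the inner scores. By (b) and (a),
$$\Lambda(\theta_I,Y)=g_1(\theta_I)\prod_uc_u(Y_u\mid\theta_u)=g_2(Y)\,G(\theta_I)\prod_uG_u(\theta_u,Y_u).$$
Here $G_u>0$ is the product of the edge weights in the hidden star at $u$, and $G>0$ is the rest of the Gibbs weight.

Fix $Y$ with $g_2(Y)>0$. Solving for $g_1$ shows that it equals $G$ times a product of positive functions of the single scores $\theta_u$. So, given $\mathcal H$, the inner scores form a Markov field on the tree with edge weights $1+p\kappa_x$.

In particular, let $v$ be $i$ or a child of $i$. Given $(\mathcal H,\theta_v)$, the scores of the children of $v$ are independent. The law of each is within $O(p)$ of its law given $\mathcal H$ alone.

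*Step 4: moving up the tree.* Put $\Delta_v=\Delta(w_v\mid\mathcal H,\theta_v)$. Let $v$ be $i$ or a uniform child of $i$, and let $z$ range over the children of $v$. We claim that, with probability $1-o(1)$,
$$\mathbb E\Bigl[\operatorname*{avg}_z\Delta_z\Bigm|\mathcal H\Bigr]\le\gamma_1\quad\Longrightarrow\quad\Delta_v=o(1). \tag{8}$$

Fix $\mathcal H$ and a comparison value $x$. Apply Lemma 1 to $(z,\theta_z,w_z)$, where $z$ is uniform among the children with $x_z=x$. Its first hypothesis holds with probability $1-o(1)$, by taking conditional expectations in (T1). So does its second, by (a) and (T2). Its third follows from the premise of (8) and the choice of $\gamma_1$.

Therefore the average of $\mathrm{Cov}(e_{\theta_z}\mid\mathcal H)$ over these children is at least $D-Q_\eta$. By Step 3, given $(\mathcal H,\theta_v)$, the vector $w_v$ is a sum of at most $2d$ independent terms of size $O(p)$. Its covariance is at least
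$$\lambda\sum_x\nu(x)\kappa_x(D-Q_\eta)\kappa_x^T-o(1)I=\Gamma-o(1)I .$$
The central limit theorem proves (8).

At a hidden star, (b) and translation invariance give $\Delta_u=\beta_{l\to u}$. By Lemma 3, all but a fraction $o(1)$ of the vertices $u$ carry hidden stars. So (7) implies that, with probability $1-o(1)$,
$$\mathbb E\Bigl[\operatorname*{avg}_l\operatorname*{avg}_u\Delta_u\Bigm|\mathcal H\Bigr]\le5\gamma_0 .$$

The premise of (8) then holds for all but a fraction $5\gamma_0/\gamma_1=\gamma_1/2$ of the children $l$. Hence $\mathbb E[\operatorname{avg}_l\Delta_l\mid\mathcal H]\le\gamma_1/2+o(1)$ with probability $1-o(1)$. Applying (8) at $i$ gives $\mathbb E\Delta_i=o(1)$.

This expectation is a continuous functional of the objects in the limit. Before the limit, $\mathcal H$ contains the view, $Z$ and $\omega$. By convexity, the expectation in (H$_{t+1}$) is $o(1)$, as required.

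**End of the Proof of Theorem 2.** We have shown that, for every large $d$ in our sequence, there is an $\varepsilon$ for which (H$_t$) holds up to the final period.

Condition on the event that the loss is below $R(Q_+)-\delta$. By assumption, it has probability bounded below along a subsequence. For a uniform directed entry $e=(l\to u)$, consider the triple $(\hat\theta_u,\theta_u,w_e)$.

The first hypothesis of Lemma 1 follows from (G1) and (T1). The second follows from Lemma 4 and (T2). The third follows from the final (H$_t$), because the trace determines the output. Thus
$$\mathbb E\,\ell(\theta_u,\hat\theta_u)\ge R(Q_+)-2\delta/3 .$$
Degrees concentrate as $d\to\infty$, so the left side is the expected loss plus $o(1)$. This contradicts the conditioning. ∎

## Examples

**Scores on a Line (Proof of Corollary 1).** Here $(\kappa_x\pi)_b=(2L+1)\pi(b-x)-1$. Suppose $v^T\kappa_x\pi=0$ for all $x$. Taking $x=L$ gives $\sum_bv_b=0$. The other values of $x$ then show that a convolution of $v$ with a nonzero finitely supported sequence vanishes. So $v=0$, and $\Sigma(\pi\pi^T)$ is positive definite.

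Indicate the dependence on $\lambda$ explicitly. Let $\lambda'>\lambda$, and put
$$Q'=Q_0(\lambda'),\qquad Q''=(1-\eta)Q'+\eta D .$$
Since $Q'\succeq\pi\pi^T$, we have $\Sigma_\lambda(Q'')\preceq\Sigma_{\lambda'}(Q')$ for small $\eta$. Hence $(1-\eta)\Psi_\lambda(Q'')+\eta D\preceq Q''$, and so $Q_\eta(\lambda)\preceq Q''$.

Letting $\eta\to0$ gives $Q_0(\lambda)\preceq Q_+(\lambda)\preceq Q_0(\lambda')$. The increasing function $Q_0$ is continuous outside a countable set, which proves the corollary. ∎

**Cyclic Scores (Proof of Corollary 2).** Let $\chi_j$ be the characters of $\mathbb Z_N$. Put $M_j(Q)=\chi_j^*Q\chi_j$ and $M=\sum_{j\ne0}M_j$. Since $\kappa_x(b,c)=\sum_{j\ne0}\chi_j(x-b+c)$, we have
$$\Sigma(Q)_{bb'}=\lambda\sum_{j\ne0}M_j(Q)\chi_j(b'-b).$$

For small $M$, the posterior is $\varphi^Q_b(y)=\pi_b(1+y_b-\pi^Ty)+O(|y|^2+M)$, and its mean is $\pi$. Therefore
$$M(\Psi(Q))=M(\pi\pi^T)+\Bigl(\lambda+O\bigl(\zeta+\sqrt{M(Q)}\bigr)\Bigr)M(Q), \tag{9}$$
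where $M(\pi\pi^T)$ is of order $\zeta^2$.

If $\lambda<1$, then (9) keeps every iterate defining $Q_\eta$ in the region $M=O(\zeta^2+\eta)$. Thus $\Sigma(Q_+)=O(\zeta^2)$, and the best probability of a correct guess in channel $Q_+$ tends to $1/N$ as $\zeta\to0$. Apply Theorem 2 to the $N$ losses $\mathbf 1\{\hat\theta\ne\theta+s\}$. This proves part 1.

If $\lambda>1$ and $\zeta>0$ is small, then (9) has no fixed point with $M$ below some $a_0>0$ independent of $\zeta$. The probability of a correct guess in channel $Q_0$ is
$$\mathbb E\max_b\varphi_b^{Q_0}\ge\operatorname{tr}Q_0=\frac{1+M(Q_0)}N\ge\frac{1+a_0}N .$$
Theorem 1 gives part 2.

For part 3, choose the assignment that satisfies the most comparisons. With high probability the truth satisfies at least a fraction $(1-p)/N+p(1-a)$ of them.

An assignment with agreement at most $1/N+a$ satisfies each entry independently, with probability at most $(1-p)/N+p(1/N+a)$. By Chernoff's bound, it reaches the first fraction with probability at most
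$$\exp\Bigl(-n\bigl[\lambda(N-1)/4-O(a)-o(1)\bigr]\Bigr).$$
There are $N^n$ assignments. A union bound finishes the proof for small $a$ and large $d$. ∎
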